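\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}

\begin{document}

\title{\bf A note on why eight is the minimax group size in two-stage group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dorfman's two-stage procedure is a standard way of saving tests by pooling specimens, but its best group size depends on a prevalence $p$ that is seldom known. Malinovsky and Albert (2015) showed that groups of size $8$ minimize the largest loss caused by not knowing $p$. Their proof rests on the exact solution of the problem for known $p$. We give a one-page proof that does not need this solution, and whose main tool is the inequality $x(1-x)\le 1/4$. It yields the minimax group size, its exact loss and least favorable prevalence, and the strict unimodality of the largest loss. We also prove two statements that were left unproved or obtained numerically: the least favorable prevalence decreases from group size $8$ onward, and the best group size under Jeffreys prior is $13$.
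\end{abstract}

\section{Introduction}
\label{sec:intro}

The aim of this note is to give a short, self-contained proof that eight is the minimax group size in two-stage group testing. Pooling has long been used to reduce the cost of blood screening \citep{D1943} and of industrial inspection \citep{SG1959}. A review is given by \citet{MA2021}.

In the procedure of \citet{D1943}, specimens from $k$ people are mixed and tested once, and the $k$ people are retested one at a time only if the mixture is positive. Suppose that people are affected independently with probability $p\in(0,1)$, and write $q=1-p$ throughout. The expected number of tests per person is
\begin{equation}
\label{eq:E}
E(1,p)=1,\qquad E(k,p)=1-q^k+\frac1k\quad(k\ge2).
\end{equation}

\citet{S1978} found the minimizing group size $k^*(p)$ for known $p$. It is $1$ when $p>p_0=1-3^{-1/3}$, and otherwise it is $\lfloor p^{-1/2}\rfloor+1$ or $\lfloor p^{-1/2}\rfloor+2$.

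\citet{MA2015} treated unknown $p$ and showed that the minimax group size is $8$. They first invert Samuels' result, so that the range of $p$ on which each size is optimal is described by roots of the equations $q^l(1-q)=1/\{l(l+1)\}$. The cases $k=7$ and $k=8$ are then checked against these ranges, and larger $k$ are handled by induction. The details of the checks and of the induction are left to the reader. Later, \citet{MA2019} and \citet{M2022} computed minimax group sizes numerically for other procedures, and \citet{ABB2020} gave structural results and an exact algorithm for a regret formulation of Dorfman's problem. We are not aware of an earlier simplification of the proof.

In this note we never determine which group size is optimal at a given $p$. We fix a competing size $j$ and maximize its advantage over all $p$, whether or not $j$ is optimal there. Samuels' theorem, its inverse and the polynomial roots then drop out. The checks become three one-line inequalities, and one more line replaces the induction.

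Several ingredients are borrowed. Exchanging two maxima is a standard device in minimax regret problems. \citet{MA2015} introduced the comparison of the loss with $1/k$ and the resulting inequality $q^j-q^k>1/j$, for $j=k^*(p)$. They also used its monotonicity in $k$ and identified the role of $q^3-q^8$. The increment $E(k+1,p)-E(k,p)$ was the main tool of \citet{S1978}. No result of these papers is assumed below. We begin with the loss function.

\section{Loss Function}
\label{sec:loss}

Since $E(j,p)\to1=E(1,p)$ as $j\to\infty$, the minimum of $E(j,p)$ over $j\ge1$ is attained. The loss of \citet{MA2015} and its largest value are
\[
L(k,p)=E(k,p)-\min_{j\ge1}E(j,p),\qquad R(k)=\sup_{0<p<1}L(k,p).
\]
For every $m$ we have $0<\min_jE(j,p)\le E(m,p)$, and $E(m,p)\to1/m$ as $p\downarrow0$. Hence the minimum tends to $0$, and
\begin{equation}
\label{eq:lim}
\lim_{p\downarrow0}L(k,p)=\frac1k .
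\end{equation}

Now view $L(k,p)$ as the largest of the differences $E(k,p)-E(j,p)$. By \eqref{eq:E}, this difference is less than $1/k$ if $j=1$ or $j\ge k$. For $2\le j<k$ it is
\begin{equation}
\label{eq:D}
E(k,p)-E(j,p)=\frac1k+D_{j,k}(q),\qquad D_{j,k}(q)=q^j-q^k-\frac1j .
\end{equation}
The derivative of $D_{j,k}$ is $q^{j-1}(j-kq^{k-j})$. So $D_{j,k}$ has a unique maximizer in $(0,1)$, given by
\begin{equation}
\label{eq:stat}
jq^j=kq^k,\qquad\text{that is,}\qquad q=q_{j,k}:=(j/k)^{1/(k-j)} .
\end{equation}
Maximizing first over $p$ and then over $j$, and using \eqref{eq:lim}, we obtain
\begin{equation}
\label{eq:R}
R(k)=\frac1k+\max\Bigl(\{0\}\cup\{D_{j,k}(q_{j,k}):2\le j<k\}\Bigr).
\end{equation}

\section{Minimax Solution}
\label{sec:minimax}

A minimax group size $k^{**}$ is a positive integer that minimizes $R(k)$. The following theorem contains the main result of \citet{MA2015} together with its supporting statements (Lemma 2 and Results 1 and 2 in the arXiv version).

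\begin{theorem}
\label{thm}
The unique minimax group size is $k^{**}=8$. More precisely:
\begin{enumerate}
\item[(i)] For $1\le k\le7$, $L(k,p)<1/k$ for all $p\in(0,1)$, and $R(k)=1/k$ is approached as $p\downarrow0$.
\item[(ii)] The unique maximizer of $L(8,p)$ is $p=1-(3/8)^{1/5}$, and
\[
R(8)=\frac58\left(\frac38\right)^{3/5}-\frac5{24}<\frac17 .
\]
\item[(iii)] $R(k+1)>R(k)$ for all $k\ge8$.
\item[(iv)] For every $k$, $R(k)=\sup_{0<p\le p_0}L(k,p)$, where $p_0=1-3^{-1/3}$.
\end{enumerate}
Thus $R(1)>\cdots>R(8)<R(9)<\cdots$, whether $p$ ranges over $(0,1)$ or over $(0,p_0]$.
\end{theorem}

The proof is in Appendix \ref{app:main} and has two steps.

\medskip
\noindent{\bf Step 1}: For $k\le8$, the only positive term in \eqref{eq:R} is the one with $(j,k)=(3,8)$, and it is smaller than $1/7-1/8$.

\noindent{\bf Step 2}: For $k\ge8$, at the prevalence that is worst for size $k$, size $k+1$ does worse still.
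\medskip

For $k\ge8$, let $p^*(k)$ denote any maximizer of $L(k,p)$. Table \ref{tab} shows some values obtained from \eqref{eq:stat} and \eqref{eq:R}. They agree with the grid search of \citet{MA2015} and play no part in the proofs.

\begin{table}[ht]
\caption{Largest loss, least favorable prevalence and best competitor $j$}
\label{tab}
\begin{center}
\begin{tabular}{c|ccccc}
$k$ & 8 & 9 & 10 & 25 & 50\\
\hline
$j$ & 3 & 3 & 3 & 4 & 5\\
$p^*(k)$ & 0.1781 & 0.1673 & 0.1580 & 0.0836 & 0.0499\\
$R(k)$ & 0.1386 & 0.1627 & 0.1845 & 0.3825 & 0.5168
\end{tabular}
\end{center}
\end{table}

In their Remark 1, \citet{MA2015} state without proof that, for $k\ge8$, $p^*(k)$ is decreasing and equals $1-(j/k)^{1/(k-j)}$, where $j$ is the optimal size at that prevalence. We prove this as Result \ref{res:p} in Appendix \ref{app:p}.

\section{Bayesian Solution}
\label{sec:bayes}

The second design proposed by \citet{MA2015} minimizes the expected number of tests per person under Jeffreys prior,
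\[
E_J(k)=\frac1\pi\int_0^1\frac{E(k,p)}{\sqrt{p(1-p)}}\,dp .
\]
They obtained the group size $13$ by numerical integration. The integral is a beta moment, and the increment $E_J(k+1)-E_J(k)$ changes sign only once for $k\ge2$. This gives a short proof that $13$ is optimal among all positive integers (Result \ref{res:J}, Appendix \ref{app:J}).

\section{Summary}

The minimax group size for Dorfman's procedure can be found without solving the problem for known $p$. Up to size seven, the largest loss is $1/k$, the cost of the pooled test when almost nobody is affected. At size eight a competitor of size three raises the largest loss above $1/8$, but not as far as $1/7$. From then on the largest loss increases. We have not revisited the numerical designs of \citet{MA2015} for a prevalence with a known upper bound.

\appendix

\section{Unimodality of the Largest Loss}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm}]
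{\bf Step 1} ($k\le8$). From $x(1-x)\le1/4$ we have $q^m-q^{2m}\le1/4$. Also, $(q^j-q^k)/(k-j)$ is the average of the decreasing terms $pq^j,\ldots,pq^{k-1}$, so it strictly decreases when $j$ or $k$ increases. Therefore
\begin{align*}
q^2-q^8&=(q^2-q^4)+(q^4-q^8)\le\frac12,\\
q^3-q^7&<\frac43\,(q^3-q^6)\le\frac13,\\
q^j-q^8&\le\frac{8-j}4\,(q^4-q^8)\le\frac{8-j}{16}\le\frac1j\qquad(4\le j\le7),
\end{align*}
where the last inequality is $(j-4)^2\ge0$. Since $D_{j,k}(q)$ is strictly increasing in $k$, it is negative whenever $2\le j<k\le7$. Together with \eqref{eq:lim} and \eqref{eq:D}, this proves (i).

For $k=8$, the same inequalities show that only $D_{3,8}$ can be positive. By \eqref{eq:stat}, its maximum is attained only at $q=(3/8)^{1/5}$ and equals
\[
d=\frac58\,t-\frac13,\qquad t=(3/8)^{3/5}.
\]
From $(8/15)^5<0.05<t^5=27/512<0.055<(14/25)^5$ we get $8/15<t<14/25$, that is, $0<d<1/60$. Hence $R(8)=1/8+d<1/7$, and (ii) follows.

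\medskip
\noindent{\bf Step 2} ($k\ge8$). Since $D_{3,k}\ge D_{3,8}$, the maximum in \eqref{eq:R} is positive. Let $j$ attain it, and put $q=q_{j,k}$ and $p=1-q$, so that $R(k)=E(k,p)-E(j,p)$. Using first $D_{j,k}(q)>0$, then $q^j-q^k\le(k-j)pq^j$, and then $jq^j=kq^k$, we get
\[
1<j(q^j-q^k)\le j(k-j)\,pq^j=k(k-j)\,pq^k<k(k+1)\,pq^k .
\]
Consequently
\[
R(k+1)\ge E(k+1,p)-E(j,p)=R(k)+pq^k-\frac1{k(k+1)}>R(k),
\]
which is (iii).

Finally, the maximizer just used satisfies $q^j>1/j$. As $j^3\le3^j$ for every positive integer $j$, we have $q>j^{-1/j}\ge3^{-1/3}$, so $p<p_0$. This proves (iv) for $k\ge8$. For $k\le7$, (iv) follows from (i).
\end{proof}

\section{Form and Monotonicity of $p^*(k)$}
\label{app:p}

\begin{result}
\label{res:p}
Let $k\ge8$, and let $p$ be any maximizer of $L(k,\cdot)$. Then the optimal group size $j$ at $p$ is unique, and
\[
2\le j<k,\qquad q^j-q^k>\frac1j,\qquad p=1-(j/k)^{1/(k-j)}.
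\]
Moreover, every maximizer of $L(k+1,\cdot)$ is strictly smaller than $p$.
\end{result}

\begin{proof}
Let $j$ be optimal at $p$. Then $E(k,p)-E(j,p)=R(k)>1/k$, so $2\le j<k$ and $D_{j,k}(q)>0$. By \eqref{eq:R}, $q$ must maximize $D_{j,k}$, so $q=q_{j,k}$. Now $q_{j,k}$ is the geometric mean of the increasing numbers $i/(i+1)$, $i=j,\ldots,k-1$. It is therefore strictly increasing in $j$, which shows that $j$ is unique, and it is less than $k/(k+1)$.

It follows that $\Delta(x)=x^k(1-x)-1/\{k(k+1)\}$ has a positive derivative on $(0,q]$. For $0<x\le q$ we thus have
\[
L(k+1,1-x)=L(k,1-x)+\Delta(x)\le L(k,p)+\Delta(q)=L(k+1,p).
\]
Since $j$ is optimal at $p$, the right side equals $1/(k+1)+D_{j,k+1}(q)$. This is strictly less than $R(k+1)$, because
\[
D_{j,k+1}'(q)=D_{j,k}'(q)+\Delta'(q)=\Delta'(q)>0 .
\]
So no prevalence in $[p,1)$ maximizes $L(k+1,\cdot)$.
\end{proof}

\section{Optimal Group Size under Jeffreys Prior}
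\label{app:J}

\begin{result}
\label{res:J}
The unique minimizer of $E_J(k)$ over $k\ge1$ is $k=13$.
\end{result}

\begin{proof}
For $k\ge2$ we have $E_J(k)=1+1/k-a_k$, where
\[
a_k=\frac1\pi\,B\!\left(\tfrac12,k+\tfrac12\right)=\binom{2k}{k}4^{-k}.
\]
The identity $(k+1)a_{k+1}=(k+\frac12)a_k$ shows that $ka_k$ is strictly increasing, and that
\[
E_J(k+1)-E_J(k)=\frac{ka_k-2}{2k(k+1)}\qquad(k\ge2).
\]
Since $a_{12}=2704156/2^{24}$ lies strictly between $4/25$ and $1/6$, we have $12a_{12}<2<\frac{25}{2}a_{12}=13a_{13}$. Hence $E_J$ strictly decreases from $k=2$ to $k=13$ and strictly increases afterwards. Finally, $a_{13}>2/13$ gives $E_J(13)<1=E_J(1)$.
\end{proof}

\end{document}
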